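# Power and exponential cones in fixed dimension: conic optimization in $O((\ln\ln\frac1\epsilon)^2)$ Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider conic problems over products of nonnegative rays, Lorentz cones, semidefinite cones, three-dimensional power cones and exponential cones. Starting near the central path, Nesterov's nonsymmetric interior-point method multiplies the duality gap by $\epsilon$ in $O(\sqrt\nu\ln\frac1\epsilon)$ Newton steps. From the same input, we obtain the same reduction in at most $C(d)(\ln\ln\frac1\epsilon)^2$ Newton steps. The constant depends only on the dimension $d$ of the cone, and not on the data or on the exponents of the power cones. Neither nondegeneracy nor strict complementarity is assumed. The method is deterministic and polynomial-time in exact real arithmetic with unit-cost $\exp$ and $\ln$. Our proof gives no explicit value for $C(d)$, so the gain concerns high accuracy in fixed dimension.

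**Keywords:** conic problems, interior-point methods, self-concordant barriers, exponential cone, power cone, worst-case complexity, subanalytic sets, iterative reweighting

## 1 Introduction

**Motivation.** Nesterov [12] showed that long-step primal-dual path-following can be carried out on any cone with computable primal and dual barriers. His method starts near the central path and multiplies the duality gap by $\epsilon$ in $O(\sqrt\nu\ln\frac1\epsilon)$ Newton steps, where $\nu$ is the barrier parameter ([12], Theorem 4). The same paper gave a barrier for the power cone. This cone, the exponential cone [3] and the three classical symmetric cones are now the standard modelling tools of conic solvers [5]. Later methods need neither a feasible starting point nor the dual barrier [17, 19], but the order of the bound has not changed.

A better dependence on $\epsilon$ is known in more restricted situations. Nesterov and Tunçel [14] prove local superlinear convergence for barriers with negative curvature, under assumptions that include sharpness of the dual solution. For semidefinite problems, Mohammad-Nezhad, Sampourmahani and Terlaky [10] avoid strict complementarity by reparametrizing the central path. They need a suitable exponent and a regularity condition on the predictor, and their doubly logarithmic bound holds in a neighborhood that depends on the problem. For semialgebraic problems of fixed dimension, Renegar [16] obtains a doubly logarithmic number of arithmetic operations by elimination methods, which are exponential in the dimension.

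None of these results gives a bound for all instances once an exponential cone, or a power cone with irrational exponent, is present. These cones are not semialgebraic, and for the exponential cone even Hölderian error bounds may fail [9]. We know of no published worst-case bound of order $o(\ln\frac1\epsilon)$ for such problems.

We prove such a bound for all products of the five types of cones. From a point near the central path, our method computes a strictly feasible primal-dual pair, with the gap multiplied by $\epsilon$, in

$$C(d)\,\Big(\ln\ln\tfrac1\epsilon\Big)^2$$

Newton steps (Theorem 4). As in [12], the bound holds from the first iteration and does not involve the data. It is also independent of the exponents, so it covers the $p$-cones, written as in (7.4) of [12], uniformly in $p$. By alternating with the short-step method we keep the bound $O(\sqrt\nu\ln\frac1\epsilon)$ as well. The constant $C(d)$ is not explicit, and all counts refer to exact real arithmetic.

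The difficulty with $\ln r$ and $r^\alpha$ comes from their behavior over many scales. On a single window $[\rho,2\rho]$ they are, after rescaling, analytic functions on a fixed interval. We therefore relax each nonsymmetric cone by a few cones, each exact on one window. Such a relaxation can be solved in $O(\ln\ln\frac1\epsilon)$ Newton steps, with a constant that does not depend on the positions of the windows. Only $O(\ln\frac1\epsilon)$ windows matter, and the right ones are found after $O(\ln\ln\frac1\epsilon)$ relaxations.

Several ingredients are borrowed. The search over windows is Clarkson's reweighting [4], in a deterministic form like that of [1]. A Taylor extension of a function outside a window was used for $\ell_p$-regression in [2]. O-minimality was applied to the convergence of central paths in [8]. The division of a path into a few difficult parts and long easy ones goes back to [18]. Our predictor iterates an affine map; a related step for symmetric cones is the geodesic update of [15].

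**Contents.** Section 2 states the problem and normalizes the starting pair. In Section 3 we introduce a predictor that extrapolates Dikin ellipsoids, and in Section 4 we bound the resulting scheme uniformly over a subanalytic family of barriers. Section 5 constructs the barriers for single windows, and Section 6 assembles them into relaxations. The main theorem is proved in Section 7. Section 8 shows by an example that the linear rate in [12] is exact for the method of that paper.

**Notation and generalities.** Let $E$ be a real space of dimension $d$ with dual $E^*$, and let $K\subset E$ be a closed convex pointed cone with nonempty interior. By a *$\nu$-barrier* we mean a self-concordant barrier with $F(\tau x)=F(x)-\nu\ln\tau$. Put $\|h\|_x=\langle F''(x)h,h\rangle^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. The following facts can be found in Chapter 4 of [11] and Chapter 2 of [13]. For $x\in\operatorname{int}K$,

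$$\|x\|_x^2=\langle -F'(x),x\rangle=\nu,\qquad \|h\|_x\le\langle -F'(x),h\rangle\quad(h\in K),\tag{1.1}$$

$$x+h\in K\ \text{ if }\|h\|_x\le1,\qquad -F'(x)+g\in K^*\ \text{ if }\|g\|_x^*\le1,\tag{1.2}$$

$$(1-r)^2F''(x)\preceq F''(u)\preceq(1-r)^{-2}F''(x),\qquad r=\|u-x\|_x<1.\tag{1.3}$$

Consider a self-concordant function with minimizer $x$. Let $\lambda$ be its Newton decrement at $u$, and let $r=\|u-x\|_x$. Then

$$r\le\tfrac{\lambda}{1-2\lambda}\ \text{ if }\lambda<\tfrac12,\qquad \lambda\le\tfrac{r}{(1-r)^2}\ \text{ if }r<1.\tag{1.4}$$

A damped Newton step decreases the function by at least $\lambda-\ln(1+\lambda)$. After a full step from a point with $\lambda<1$, the new decrement satisfies

$$\lambda_+\le\big(\tfrac{\lambda}{1-\lambda}\big)^2,\qquad\text{so that }\lambda_+\le2\lambda^2\text{ if }\lambda\le\tfrac14.\tag{1.5}$$

We count as one *Newton step* every test of a point for membership in the domain of a barrier, together with the formation and Cholesky solution of the Newton system there. An *operation* is an arithmetic operation, a comparison, or an evaluation of $\sqrt{\cdot}$, $\exp$ or $\ln$. The Euclidean norm on $R^n$ and the spectral norm are denoted by $\|\cdot\|_2$.

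## 2 Conic problem and starting pair

We write the problem as

$$\min_x\{\langle c,x\rangle:\ x\in(\bar x+\mathcal L)\cap K\},\tag{2.1}$$

where $\mathcal L$ is a linear subspace, the kernel of the constraint matrix. The dual feasible set is $(c+\mathcal L^\perp)\cap K^*$, and the duality gap of a feasible pair is $\langle s,x\rangle$. For $x,x'\in\bar x+\mathcal L$ and $s,s'\in c+\mathcal L^\perp$,

$$\langle s,x'\rangle+\langle s',x\rangle=\langle s,x\rangle+\langle s',x'\rangle.\tag{2.2}$$

Let $F$ be a $\nu$-barrier for $K$. Denote by $f_t$ the restriction of $t\langle c,\cdot\rangle+F$ to $\bar x+\mathcal L$, and by $\lambda_t(u)$ its Newton decrement. If a strictly feasible pair exists, then there is no duality gap at the optimum, and $f_t$ has a unique minimizer $x(t)$ for every $t>0$. The point $s(t)=-\frac1tF'(x(t))$ is dual feasible, and $\langle s(t),x(t)\rangle=\nu/t$.

Dual points will be produced by Nesterov's *lifting*.

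**Theorem 1** ([12], Theorem 2 and its proof) *Let $\lambda_t(u)\le\beta<1$, and let $\Delta$ be the Newton direction of $f_t$ at $u$. Then $x=u-\Delta$ and $s=\frac1tF''(u)x$ form a strictly feasible pair, and*

$$\|x-u\|_u=\|ts+F'(u)\|_u^*\le\beta,\qquad(\sqrt\nu-\beta)^2\le t\langle s,x\rangle\le(\sqrt\nu+\beta)^2.$$

We also use the *short-step method*. Let $\lambda_t(u)\le\frac19$ and $\sigma=1/\lceil9\sqrt\nu\rceil$. Then

$$\lambda_{e^\sigma t}(u)\le\tfrac19e^\sigma+(e^\sigma-1)\sqrt\nu\le\tfrac14,$$

and one Newton step restores the value $\frac19$. Thus $t$ is multiplied by $e$ in $O(\sqrt\nu)$ steps.

We call $K$ *standard* if it is a product of nonnegative rays, Lorentz cones, cones of real positive semidefinite matrices, and cones

$$Q_\alpha=\{(a,b,z):\ a,b\ge0,\ |z|\le a^\alpha b^{1-\alpha}\},\quad 0<\alpha<1,$$

$$Q_{\exp}=\operatorname{cl}\{(a,b,z):\ a,b>0,\ z\le b\ln(a/b)\}.$$

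We equip it with the sum of the usual barriers, taking that of [12] for $Q_\alpha$ and that of [3] for $Q_{\exp}$. Then $\nu\le2d$.

The dual of a standard cone is linearly isomorphic to it. For $Q_\alpha$ this is Lemma 8 in [12]. For $Q_{\exp}$, minimizing $s^{(1)}r+s^{(2)}+s^{(3)}\ln r$ over $r>0$ shows that $s\in Q_{\exp}^*$ exactly when $(s^{(1)},-s^{(3)},s^{(3)}-s^{(2)})\in Q_{\exp}$.

Our input is a point $u_0$ and a value $t_0>0$ with

$$\lambda_{t_0}(u_0)\le\tfrac19.\tag{2.3}$$

Any input allowed in Theorem 4 of [12] has decrement below $\frac13$, and satisfies (2.3) after two Newton steps. Let $(x_0,s_0)$ be the lifting of $u_0$.

**Lemma 1** *Let $K$ be standard. Multiply $c$ and $s_0$ by $4t_0$, and put $\|h\|=2\|h\|_{u_0}$. Then*

$$x_0+h\in K\ \text{ if }\|h\|\le1,\qquad s_0+g\in K^*\ \text{ if }\|g\|^*\le1,\qquad 1\le\Gamma\stackrel{\rm def}{=}\langle s_0,x_0\rangle\le10d.\tag{2.4}$$

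**Proof:**
By Theorem 1 and (1.2), the cone $K$ contains the $\|\cdot\|_{u_0}$-ball of radius $\frac12$ around $x_0$. Likewise, before scaling, $K^*$ contains the $\|\cdot\|^*_{u_0}$-ball of radius $\frac12$ around $t_0s_0$. This gives both inclusions. Next, $\Gamma\le4(\sqrt\nu+\frac19)^2\le5\nu$. The second inclusion implies

$$\|x\|\le\langle s_0,x\rangle,\qquad x\in K.\tag{2.5}$$

Finally, $\|x_0\|\ge1$ because $0\notin\operatorname{int}K$. Hence $\Gamma\ge1$. □

After this normalization, the primal and dual problems take the symmetric form

$$f_P=\min\{\langle s_0,x\rangle:\ x\in(x_0+\mathcal L)\cap K\},\qquad f_D=\min\{\langle s,x_0\rangle:\ s\in(s_0+\mathcal L^\perp)\cap K^*\}.\tag{2.6}$$

By (2.2),

$$\langle s,x\rangle=\langle s_0,x\rangle+\langle s,x_0\rangle-\Gamma,\qquad x\in x_0+\mathcal L,\ s\in s_0+\mathcal L^\perp.\tag{2.7}$$

In particular, $f_P+f_D=\Gamma$.

## 3 Extrapolation of Dikin ellipsoids

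In this section and the next, $K$ and its $\nu$-barrier $F$ are arbitrary, and the central path exists. We assume $n=\dim\mathcal L\ge1$, since for $n=0$ the decrement vanishes for every $t$. Fix affine coordinates in $\bar x+\mathcal L$, and identify its points with vectors in $R^n$.

Let $R(u)$ be the upper triangular Cholesky factor of the restricted Hessian, so that $\|h\|_u=\|R(u)h\|_2$. Define the *frame* at $u$ by

$$\Phi(u)=\begin{pmatrix}R(u)^{-1}&u\\0&1\end{pmatrix}.\qquad\text{Then}\quad\Phi(u)^{-1}\Phi(v)=\begin{pmatrix}R(u)R(v)^{-1}&R(u)(v-u)\\0&1\end{pmatrix}.\tag{3.1}$$

We abbreviate $\Phi_t=\Phi(x(t))$. Frames vary at most polynomially along the path. The next estimate is a variant of Lemma 4 in [14].

**Lemma 2** *For all $t,t'>0$ we have $\|\Phi_t^{-1}\Phi_{t'}\|_2\le6\nu\max\{1,t/t'\}$.*

**Proof:**
Let $x=x(t)$ and $x'=x(t')$. By (2.2),

$$\mu\stackrel{\rm def}{=}\langle-F'(x),x'\rangle=t\langle s(t),x'\rangle\le\nu(1+t/t').$$

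If $\|h\|_{x'}\le1$, then $x'\pm h\in K$, and

$$\|h\|_x\le\tfrac12\big(\|x'+h\|_x+\|x'-h\|_x\big)\stackrel{(1.1)}{\le}\mu.$$

Also $\|x'-x\|_x\le\mu+\sqrt\nu$. By (3.1), the required norm is at most $2\mu+\sqrt\nu+1$. □

**Lemma 3** *If $\lambda=\lambda_t(u)\le\frac1{20}$, then $\|\Phi_t^{-1}\Phi(u)-I\|_2\le4\sqrt n\,\lambda$.*

**Proof:**
By (1.4), $r=\|u-x(t)\|_{x(t)}\le\frac{10}9\lambda$. The matrix $U=R(x(t))R(u)^{-1}$ is upper triangular with positive diagonal. By (1.3), $U^TU=I+S$ with $\|S\|_2\le(1-r)^{-2}-1\le\frac52\lambda\le\frac18$.

For $\tau\in[0,1]$, let $U_\tau$ be the Cholesky factor of $I+\tau S$, and put $X=U_\tau'U_\tau^{-1}$. Then $X$ is upper triangular and $X+X^T=U_\tau^{-T}SU_\tau^{-1}$. Hence

$$\|X\|_2\le\|X\|_F\le\tfrac1{\sqrt2}\|X+X^T\|_F\le\sqrt{n/2}\cdot\tfrac87\|S\|_2.$$

Since $\|U_\tau\|_2\le\sqrt{9/8}$, integration gives $\|U-I\|_2\le\sqrt n\|S\|_2$. By (3.1), the required norm is at most $\frac52\sqrt n\lambda+r$. □

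Given two interior points $u$ and $v$, consider the affine map

$$\mathcal T(y)=v+R(v)^{-1}R(u)(y-u).\tag{3.2}$$

It takes the Dikin ellipsoid at $u$ onto the Dikin ellipsoid at $v$, and its matrix is $\Phi(v)\Phi(u)^{-1}$. If $u\approx x(t)$ and $v\approx x(et)$, we predict $x(e^ht)$ by $\mathcal T^h(u)$. The error is governed by the *drift*

$$\kappa(t)=\|G(et)-G(t)\|_2,\qquad G(t)=\Phi_t^{-1}\Phi_{et}.$$

**Lemma 4** *Let $h$ be an integer with $\theta=e^{-h}\le\frac1{100n\nu}$. Suppose that*

$$\lambda_t(u)\le\theta^6,\qquad\lambda_{et}(v)\le\theta^6,\qquad\kappa(e^it)\le\theta^6\quad(0\le i<h).$$

*Then, for $k\in\{h,h+1\}$, the point $\mathcal T^k(u)$ is strictly feasible and $\lambda_{e^kt}(\mathcal T^k(u))\le\theta$.*

**Proof:**
Put $G_i=G(e^it)$ and $\hat G=\Phi(u)^{-1}\Phi(v)$. By Lemma 3,

$$\Phi(u)=\Phi_t(I+S_0),\qquad\Phi(v)=\Phi_{et}(I+S_1),\qquad\|S_0\|_2,\|S_1\|_2\le\tfrac{\theta^5}{25\nu}.$$

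We have $\hat G-G_0=(I+S_0)^{-1}(G_0S_1-S_0G_0)$ and $\|G_0\|_2\le6\nu$. Therefore $\|\hat G-G_0\|_2\le\theta^5$. For $i\le h$ we also have $\|G_i-G_0\|_2\le h\theta^6\le\theta^5$. Thus

$$\|\hat G-G_i\|_2\le2\theta^5,\qquad0\le i\le h.$$

Let $P_i=\Phi_{e^kt}^{-1}\Phi_{e^it}$ for $0\le i\le k$. Then $P_k=I$ and $P_iG_i=P_{i+1}$. By Lemma 2, $\|P_i\|_2\le6\nu e^{h+1}$ and $\|P_i^{-1}\|_2\le6\nu$. Telescoping, we obtain

$$\Phi_{e^kt}^{-1}\Phi(u)\hat G^k=\big(I+P_0S_0P_0^{-1}\big)\prod_{i=0}^{k-1}\big(I+P_i(\hat G-G_i)P_{i+1}^{-1}\big).$$

Each factor differs from $I$ by at most $72e\,\nu^2\theta^4\le\theta^2/50$, and there are at most $h+2\le1/\theta$ factors. So the product differs from $I$ by at most $e^{\theta/50}-1\le\theta/2$.

The last column of $\Phi(u)\hat G^k=(\Phi(v)\Phi(u)^{-1})^k\Phi(u)$ is $(\mathcal T^k(u),1)$. Consequently, $\mathcal T^k(u)$ lies within distance $\theta/2$ of $x(e^kt)$ in the local norm at the latter point. Now apply (1.4). □

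## 4 Path-following for tame families of barriers

Let $h_0$ be the smallest power of two with $e^{h_0}\ge100n\nu$. Put $h_j=2^jh_0$ and $\theta_j=e^{-h_j}$. The scheme below doubles the length of the prediction after a success and halves it after a failure.

> **Extrapolation scheme** (4.1)
>
> **Input:** A point $u$ with $\lambda_1(u)\le\frac19$, and an integer $L\ge2$. Set $t=1$, $j=0$.
>
> **While** $t<e^L$, perform an iteration at the current level $j$:
>
> - **Level $0$.** Replace $t$ by $e^{h_0}t$. By short steps, followed by Newton steps with fixed penalty, find $u,v$ with $\lambda_t(u),\lambda_{et}(v)\le\theta_1^6$. Set $j=1$.
> - **Level $j\ge1$.** Using (3.2), compute $\hat u=\mathcal T^{h_j}(u)$ and $\hat v=\mathcal T(\hat u)$. Put $\hat t=e^{h_j}t$. If both points are interior and $\lambda_{\hat t}(\hat u),\lambda_{e\hat t}(\hat v)\le\theta_j$, *accept*: set $t=\hat t$, obtain $u,v$ by four Newton steps from $\hat u,\hat v$, and increase $j$ by one. Otherwise *reject*: decrease $j$ by one.
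>
> **Output:** The lifting $(x,s)$ of $u$.

By (1.5), four Newton steps turn the decrement $\theta_j$ into at most $2^{15}\theta_j^{16}\le\theta_{j+1}^6$. Hence every iteration at level $j\ge1$ starts with

$$\lambda_t(u)\le\theta_j^6,\qquad\lambda_{et}(v)\le\theta_j^6.\tag{4.2}$$

Such an iteration takes at most ten Newton steps, and $\mathcal T^{h_j}$ is computed by $\log_2h_j$ matrix squarings. An iteration at level $0$ takes $O(\sqrt\nu\,h_0)$ Newton steps, and we regard it as accepted. By Theorem 1, the output satisfies

$$\langle s,x\rangle\le2\nu e^{-L}.\tag{4.3}$$

To bound the number of rejections, we use globally subanalytic sets, which we call *definable*. A map is definable if its graph is. We need three properties [6, 7].

- **(D1)** Semialgebraic sets are definable. So is the restriction to a compact box of a function that is analytic in a neighborhood of the box. Any set described by a first-order formula in definable sets and real constants is definable. In particular, derivatives and finite suprema of definable maps are definable.
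- **(D2)** For a definable $X\subset R^k\times R$, there is $J$ such that every fiber $\{t:(\pi,t)\in X\}$ is a union of at most $J$ intervals, possibly degenerate.
- **(D3)** A definable function on $[1,\infty)$ is bounded by a power of its argument near infinity.

A family of $\nu$-barriers $F_\pi$ for cones $K_\pi\subset E$ is *tame* if the map $(\pi,x)\mapsto F_\pi'(x)$, $x\in\operatorname{int}K_\pi$, is definable. An *instance* consists of $\pi$, the data of (2.1) and the coordinates in $\bar x+\mathcal L$, subject to the existence of the central path.

**Lemma 5** *For a tame family there are integers $J,D\ge1$ with the following property. For every instance and every $\eta\in(0,\frac12]$, the set $\{\tau\in R:\kappa(e^\tau)>\eta\}$ is a union of at most $J$ intervals, each of length at most $D\ln\frac1\eta$.*

**Proof:**
It suffices to treat one value of $n\le d$. Write the feasible points as $\bar x+By$ with $B$ injective. The point $x(t)$ is the unique solution of $B^*(tc+F_\pi'(\bar x+By))=0$. By (D1), the set of instances is definable, and $G(t)$ and $\kappa(t)$ are definable jointly in the instance and $t$. Applying (D2) to the sets $\{t:\kappa(t)>\eta\}$, we get the bound $J$.

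Let $\psi$ be an entry of $G$. By Lemma 2, $|\psi|\le6\nu$. By (D2), each set $\{t:\psi(t)>w\}$ consists of at most $J_0$ intervals, where $J_0$ does not depend on the instance, the entry or $w$. So there are at most $2J_0$ indices $i$ for which exactly one of $\psi(e^it)$ and $\psi(e^{i+1}t)$ exceeds $w$. Integrating in $w$ and summing over the entries, we get

$$\sum_{i\ge0}\kappa(e^it)\le V\stackrel{\rm def}{=}24\nu J_0(n+1)^2.$$

For $p\ge1$, let $\Lambda(p)$ be the supremum of $t'/t$ over all instances and all intervals $[t,t']$ on which $\kappa>1/p$. Put $\Lambda(p)=1$ if there are none. Such an interval contains more than $\ln(t'/t)$ points $e^it$, so $\Lambda(p)\le e^{Vp}$. Thus $\Lambda$ is finite, nondecreasing and definable. By (D3) and monotonicity, there is $D$ with $\Lambda(p)\le p^D$ for all $p\ge2$. Take $p=1/\eta$. □

**Theorem 2** *For any $\nu$-barrier, scheme (4.1) stops after $O(\sqrt\nu\,(L+\ln(d\nu)))$ Newton steps, and each iteration uses $O(\ln L)$ matrix products. For a tame family there is a constant $C$ such that, on every instance, it stops after at most $C\ln L$ iterations and Newton steps.*

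**Proof:**
Each accepted iteration increases $\ln t$ by at least $h_0$, and rejections never outnumber acceptances. So there are at most $2(L/h_0+1)$ iterations, which gives the first bound.

An iteration at level $j\ge1$ comes after an accepted one at level $j-1$. Hence $h_{j-1}<L$. This bounds the number of squarings, and it shows that only levels $j\le\log_2L$ occur.

Now let the family be tame, and let $N_j$ be the number of rejections at level $j$. Suppose that one occurs at $\ln t=\tau$. By (4.2) and Lemma 4, $\kappa(e^{\tau+i})>\theta_j^6$ for some $0\le i<h_j$. By Lemma 5, $\tau$ belongs to one of $J$ fixed intervals of length at most $(6D+1)h_j$.

Between two rejections at level $j$, an iteration at level $j-1$ is accepted, and $\tau$ grows by at least $h_j/2$. Therefore

$$N_j\le J(12D+3)\le15JD.$$

Before the last iteration, the number of acceptances exceeds the number of rejections by the current level. Thus the total number of iterations is at most

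$$1+\log_2L+2\sum_jN_j\le1+(1+30JD)\log_2L.$$

Only $1+N_1$ of them are at level $0$, and each of the others takes at most ten Newton steps. □

## 5 Barriers for windows of the power and the logarithm

Put $\xi_\alpha(r)=r^\alpha$ for $0<\alpha<1$, and $\xi_0(r)=\ln r$. In both cases $\xi_\alpha''(r)=-\gamma r^{\alpha-2}$ with some $\gamma>0$. Theorem 2 does not cover barriers built from $\xi_0$, or from $\xi_\alpha$ with irrational $\alpha$, because these functions are not definable on $(0,\infty)$. We replace them by majorants that are exact on one window.

Call a function $\psi\in C^3(0,\infty)$ *admissible* if

$$\psi''(r)<0,\qquad-3\le\chi(r)\stackrel{\rm def}{=}\frac{r\psi'''(r)}{\psi''(r)}\le0,\qquad r>0.$$

The function $\xi_\alpha$ is admissible, with $\chi=\alpha-2$. The next lemma is a case of the compatibility calculus in Chapter 5 of [13]. Its proof follows that of Theorem 6 in [12].

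**Lemma 6** *If $\psi$ is admissible, then*

$$\Psi[\psi](a,b,z)=-\ln\big(b\psi(a/b)-z\big)-\ln a-\ln b$$

*is a $3$-barrier for the closure of the set $\{a,b>0,\ z<b\psi(a/b)\}$.*

**Proof:**
Logarithmic homogeneity is clear. The function $\varphi=b\psi(a/b)-z$ is concave and has a linear majorant. Hence $\Psi[\psi]$ tends to infinity at the boundary.

Take a direction $(a',b',z')$, and put $r=a/b$, $\delta_a=a'/a$, $\delta_b=b'/b$. Along this direction $r'=r(\delta_a-\delta_b)$ and $r''=-2\delta_br'$. Therefore

$$\varphi''=b\psi''(r)(r')^2,\qquad\varphi'''=\varphi''\cdot\big[\chi\delta_a-(3+\chi)\delta_b\big].$$

Put $\sigma_1=(\varphi'/\varphi)^2$, $\sigma_2=-\varphi''/\varphi$ and $\sigma_3=\delta_a^2+\delta_b^2$. Since $-3\le\chi\le0$, the last bracket is at most $3\sigma_3^{1/2}$ in absolute value.

The second derivative of $\Psi[\psi]$ is $D_2=\sigma_1+\sigma_2+\sigma_3$. With $w=\sigma_1^{1/2}+\sigma_3^{1/2}$, the third derivative satisfies

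$$|D_3|\le2\sigma_1^{3/2}+2\sigma_3^{3/2}+3\sigma_2w=w(3D_2-w^2)\le2D_2^{3/2}.\qquad\square$$

Let $p_\alpha$ be the cubic Taylor polynomial of $\xi_\alpha$ at $r=1$. Let $q_\alpha$ be the cubic Taylor polynomial of $\zeta_\alpha(y)=y\,\xi_\alpha(1/y)$ at $y=\frac12$. Define

$$\hat\xi_\alpha(r)=\begin{cases}p_\alpha(r),&0<r\le1,\\ \xi_\alpha(r),&1\le r\le2,\\ r\,q_\alpha(1/r),&r\ge2.\end{cases}$$

We move the window to $[\rho,2\rho]$ by setting

$$\xi_{\alpha,\rho}(r)=\rho^\alpha\,\hat\xi_\alpha(r/\rho)\quad(\alpha>0),\qquad\xi_{0,\rho}(r)=\ln\rho+\hat\xi_0(r/\rho).\tag{5.1}$$

**Theorem 3** *For all $\alpha\in[0,1)$ and $\rho>0$, the function $\xi_{\alpha,\rho}$ is admissible. It satisfies $\xi_{\alpha,\rho}\ge\xi_\alpha$, with equality on $[\rho,2\rho]$. Moreover,*

$$\Psi[\xi_{\alpha,\rho}]=\Psi[\hat\xi_\alpha]\circ A_{\alpha,\rho}+{\rm const}\tag{5.2}$$

*for a linear map $A_{\alpha,\rho}$, and the family $\Psi[\hat\xi_\alpha]$, $\alpha\in[0,1)$, is tame.*

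**Proof:**
For the first two statements it suffices to take $\rho=1$. The three branches agree up to order three at the junctions, so $\hat\xi_\alpha\in C^3$.

We have $\xi_\alpha''(r)=-\gamma r^{\alpha-2}$ and $\zeta_\alpha''(y)=-\gamma y^{-1-\alpha}$. Both functions therefore have negative fourth derivative. By Taylor's formula, $p_\alpha\ge\xi_\alpha$ and $q_\alpha\ge\zeta_\alpha$. Hence $\hat\xi_\alpha\ge\xi_\alpha$.

For $r\le1$,

$$\hat\xi_\alpha''(r)=-\gamma\,[1+(2-\alpha)(1-r)]<0,\qquad\chi(r)=-\frac{(2-\alpha)r}{1+(2-\alpha)(1-r)}\in[-2,0].$$

For $r\ge2$ and $y=1/r$,

$$\hat\xi_\alpha''(r)=y^3\zeta_\alpha''(\tfrac12)\,[1+(1+\alpha)(1-2y)]<0,\qquad\chi(r)=-3+\frac{2(1+\alpha)y}{1+(1+\alpha)(1-2y)}\in[-3,-1].$$

Thus $\hat\xi_\alpha$ is admissible.

In (5.2), take $A_{\alpha,\rho}(a,b,z)=(a/\rho,\,b,\,\rho^{-\alpha}z)$ for $\alpha>0$, and $A_{0,\rho}(a,b,z)=(a/\rho,\,b,\,z-b\ln\rho)$.

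Finally, $(\alpha,r)\mapsto r^\alpha$ is analytic near $[0,1]\times[1,2]$, and $\ln r$ is analytic near $[1,2]$. By (D1), $\hat\xi_\alpha(r)$ and its derivatives are definable in $(\alpha,r)$. The gradient of $\Psi[\hat\xi_\alpha]$ is a rational expression in these functions and $a,b,z$, so it is definable too. □

The dependence of $A_{\alpha,\rho}$ on $(\alpha,\rho)$ is not definable. This does no harm: we shall treat the entries of this map as free parameters, and Theorem 2 is uniform in the parameters.

## 6 Outer relaxations

We return to a standard cone and to problems (2.6), assuming only (2.4). Fix $\delta\in(0,\frac1{64}]$.

Let $F_0$ be the barrier of the symmetric factors of $K$, with parameter $\nu_0$. Each exponential factor is described by one inequality of the form below, and each power factor by two:

$$z_i(x)<b_i(x)\,\xi_{\alpha_i}\big(a_i(x)/b_i(x)\big),\qquad a_i(x),\,b_i(x)>0,\qquad i=1,\dots,m.\tag{6.1}$$

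Here $a_i,b_i$ are the first two coordinates of the factor, and $z_i$ is plus or minus the third. These inequalities and the domain of $F_0$ define $\operatorname{int}K$. Note that $m\le d$ and $\nu_0+3m\le2d$.

For $r>0$ define the *tangent functional*

$$\ell_i(r;x)=\xi_{\alpha_i}'(r)\,a_i(x)+\big(\xi_{\alpha_i}(r)-r\xi_{\alpha_i}'(r)\big)\,b_i(x)-z_i(x).$$

To each inequality we assign $M=2W$ windows, where $W=\lceil\log_2(8d\Gamma^2/\delta)\rceil$:

$$I_{ij}=[\rho_{ij},2\rho_{ij}],\qquad\rho_{ij}=2^{j-1-W}\,\frac{a_i(x_0)}{b_i(x_0)},\qquad j=1,\dots,M.$$

Suppose that for each $i$ a list $\mathcal J_i$ of $4m$ indices is chosen, with repetitions allowed. Define

$$\tilde F(x)=F_0(x)+\sum_{i=1}^m\sum_{j\in\mathcal J_i}\Psi[\xi_{\alpha_i,\rho_{ij}}]\big(a_i(x),b_i(x),z_i(x)\big)-\ln\big(4\langle s_0,x\rangle^2-\|x\|^2\big),\tag{6.2}$$

where the last term has domain $\|x\|<2\langle s_0,x\rangle$. By Lemma 6 and Theorem 3, this is a barrier with parameter $\tilde\nu=\nu_0+12m^2+2$ for a cone $\tilde K\subset E$. The last term makes $\tilde K$ pointed and ensures $s_0\in\operatorname{int}\tilde K^*$. By Theorem 3 and (2.5),

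$$K\subseteq\tilde K,\qquad\tilde K^*\subseteq K^*.$$

**Lemma 7** *For any choice of the lists, we can compute*

$$x\in(x_0+\mathcal L)\cap\operatorname{int}\tilde K,\qquad s\in(s_0+\mathcal L^\perp)\cap\operatorname{int}K^*,\qquad\langle s,x\rangle\le\delta\tag{6.3}$$

*in at most $C_1\ln\ln\frac1\delta$ Newton steps and $C_1(\ln\ln\frac1\delta)^2$ operations, where $C_1$ depends only on $d$. Both counts are also bounded by a fixed polynomial in $d$ and $\ln\frac1\delta$.*

**Proof:**
Consider the first problem in (2.6) with $\tilde K$ in place of $K$. We begin by centering at $t=1$.

For $x\in\operatorname{int}\tilde K$, the vector $\|x\|x_0-x$ belongs to $K\subseteq\tilde K$ by (2.4). By (1.1), $\tilde F$ does not increase along directions in $\tilde K$. Therefore

$$\tilde F(x)\ge\tilde F(\|x\|x_0)\ge\tilde F(x_0)-\tilde\nu\ln\big(2\langle s_0,x\rangle\big).$$

So the value of $\langle s_0,\cdot\rangle+\tilde F$ at $x_0$ exceeds its minimum by at most $\Gamma+\tilde\nu\ln(2\tilde\nu)$. The damped Newton method started at $x_0$ reaches the decrement $\frac19$ in $O(\Gamma+\tilde\nu\ln(2\tilde\nu))$ steps.

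Next, run (4.1) with $L=\lceil\ln(2\tilde\nu/\delta)\rceil$. Its output satisfies (6.3), by (4.3) and the inclusion $\tilde K^*\subseteq K^*$.

By (5.2), up to an additive constant, $\tilde F$ is one of the functions

$$F_0(x)+\sum_{l=1}^{4m^2}\Psi[\hat\xi_{\alpha_l}](A_lx)-\ln\big(4\langle g,x\rangle^2-\langle Hx,x\rangle\big),\qquad\langle g,x\rangle>0.$$

Here the parameters $\alpha_l\in[0,1)$, $A_l:E\to R^3$, $g\in E^*$ and $H\succ0$ are arbitrary, provided that the domain is nonempty. By Theorem 3 and (D1), this is a tame family of $\tilde\nu$-barriers. It is determined by $d$, $m$ and the types and sizes of the symmetric factors, so only finitely many such families occur for a given $d$. All the bounds now follow from Theorem 2. □

We say that a point $x\in\operatorname{int}\tilde K$ *violates* the window $I_{ij}$ if $\ell_i(r;x)<0$ for some $r\in I_{ij}$.

**Lemma 8** *Let $x\in\operatorname{int}\tilde K$. For each $i$, the indices of the violated windows are consecutive, and none of them belongs to $\mathcal J_i$. The first and the last of them can be found in $O(\ln M)$ operations.*

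**Proof:**
Put $r_x=a_i(x)/b_i(x)$. Then

$$\tfrac{\partial}{\partial r}\ell_i(r;x)=b_i(x)\,\xi_{\alpha_i}''(r)\,(r_x-r).$$

So $\ell_i(\cdot\,;x)$ decreases up to $r_x$ and increases afterwards, and it is negative on an interval. Its minimum over a window is attained at the point closest to $r_x$. If any window is violated, then so is the one closest to $r_x$, and the two ends are found from it by bisection.

Let $j\in\mathcal J_i$ and $r\in I_{ij}$. The concave function $\xi_{\alpha_i,\rho_{ij}}$ has the same tangent at $r$ as $\xi_{\alpha_i}$. Hence

$$\ell_i(r;x)\ge b_i(x)\,\xi_{\alpha_i,\rho_{ij}}(r_x)-z_i(x)>0.\qquad\square$$

The next lemma says that one window per inequality is enough, although we do not know which one.

**Lemma 9** *There are indices $j_1^*,\dots,j_m^*$, independent of the lists, with the following property. If $(x,s)$ satisfies (6.3) and $x$ violates none of the windows $I_{ij_i^*}$, then $\langle s,x_0\rangle\le f_D+2\delta$.*

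**Proof:**
By Lemma 6,

$$\check F=F_0+\sum_{i=1}^m\Psi[\xi_{\alpha_i}](a_i,b_i,z_i)$$

is a barrier for $K$ with parameter $\check\nu\le2d$. Let $(\check x,\check s)$ be its central pair for (2.6) with penalty $\check t=\check\nu/\delta$. Then $\langle\check s,\check x\rangle=\delta$.

Put $r_i=a_i(\check x)/b_i(\check x)$. The gradient of $b_i\xi_{\alpha_i}(a_i/b_i)-z_i$ at $\check x$ is $\ell_i(r_i;\cdot)$, and the value of this function there is $\ell_i(r_i;\check x)>0$. Thus, for every $y\in E$,

$$\check t\langle\check s,y\rangle=\langle-F_0'(\check x),y\rangle+\sum_{i=1}^m\left[\frac{\ell_i(r_i;y)}{\ell_i(r_i;\check x)}+\frac{a_i(y)}{a_i(\check x)}+\frac{b_i(y)}{b_i(\check x)}\right].\tag{6.4}$$

We first show that each $r_i$ lies in a window. By (2.7), the nonnegative numbers $\langle s_0,\check x\rangle$ and $\langle\check s,x_0\rangle$ have sum $\Gamma+\delta\le2\Gamma$. By (2.5) and (2.4), $2\Gamma x_0-\check x\in K$. Hence $a_i(\check x)\le2\Gamma a_i(x_0)$.

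For $y=x_0$ all terms in (6.4) are nonnegative, so $a_i(x_0)\le2\Gamma\check t\,a_i(\check x)$. The same two bounds hold for $b_i$. Therefore $r_i$ differs from $a_i(x_0)/b_i(x_0)$ by a factor of at most $4\Gamma^2\check t\le2^W$. Choose $j_i^*$ with $r_i\in I_{ij_i^*}$.

If $x$ violates none of these windows, then all terms in (6.4) are nonnegative for $y=x$. So $\langle\check s,x\rangle\ge0$. Using (2.7) three times, we obtain

$$\langle s,x_0\rangle=\langle s,x\rangle-\langle\check s,x\rangle+\langle\check s,x_0\rangle\le\delta+\langle\check s,x_0\rangle=2\delta+\Gamma-\langle s_0,\check x\rangle\le2\delta+\Gamma-f_P.$$

The right-hand side equals $f_D+2\delta$. □

## 7 Primal-dual method with reweighting

We look for the windows $I_{ij_i^*}$ by giving each window a weight and doubling it whenever the window is violated.

> **Search over windows** (7.1)
>
> **Input:** Problems (2.6) satisfying (2.4), and $\delta\in(0,\frac1{64}]$. Set $w_{ij}=1$ for all $i,j$.
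>
> **Repeat** $T=1+\lceil3m\ln M\rceil$ times:
>
> 1. For each $i$, put $S_i=\sum_jw_{ij}$, and form $\mathcal J_i$ from the indices
> $$\min\Big\{j:\ \textstyle\sum_{k\le j}w_{ik}\ge\frac{l}{4m}S_i\Big\},\qquad l=1,\dots,4m.$$
> 2. Compute $(x,s)$ by Lemma 7.
> 3. Double the weight of every window violated by $x$.
>
> **Output:** The computed point $s$ with the smallest value of $\langle s,x_0\rangle$.

**Lemma 10** *The output of (7.1) is strictly feasible for the dual problem, and $\langle s,x_0\rangle\le f_D+2\delta$.*

**Proof:**
Strict feasibility is part of (6.3). For $m=0$ the bound follows directly from Lemma 9, so let $m\ge1$.

Any set of consecutive indices with total weight at least $S_i/(4m)$ meets $\mathcal J_i$. By Lemma 8, the violated windows of inequality $i$ therefore have total weight less than $S_i/(4m)$. Thus, after $T$ rounds,

$$S_i\le M\big(1+\tfrac1{4m}\big)^T\le Me^{T/(4m)},\qquad i=1,\dots,m.$$

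Suppose that in every round one of the windows $I_{ij_i^*}$ is violated. Then one of them is violated at least $T/m$ times, and its weight is at least $2^{T/m}$. This gives $(\ln2-\frac14)T\le m\ln M$, which contradicts $T>3m\ln M$. Hence Lemma 9 applies in some round. □

The same procedure also produces a primal point. Let $B$ be a linear isomorphism with $BK=K^*$, so that $B^*K=K^*$ as well. The substitution $s=Bx'$ turns the second problem in (2.6) into a problem of the first type over $K$. Its starting pair is $(B^{-1}s_0,B^*x_0)$, and (2.4) holds for the norm $\|Bx'\|^*$ with the same $\Gamma$. Its dual is the original primal problem, in the variable $B^*x$.

> **Primal-dual method for standard cones** (7.2)
>
> **Input:** $u_0,t_0$ satisfying (2.3), and $\epsilon\in(0,\frac1{16}]$.
>
> 1. Lift $u_0$ and normalize as in Lemma 1. Set $\delta=\epsilon/4$.
> 2. Compute $s$ by (7.1).
> 3. Compute $x$ by (7.1), with the two problems interchanged.
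>
> **Output:** The pair $(x,s)$, with the scaling of $c$ undone.

**Theorem 4** *For every $d$ there is a constant $C(d)$ with the following property. Let $K$ be a standard cone of dimension $d$, with arbitrary exponents. Let the data of (2.1) be arbitrary, let $u_0,t_0$ satisfy (2.3), and let $(x_0,s_0)$ be the lifting of $u_0$. Then, for every $\epsilon\in(0,\frac1{16}]$, method (7.2) returns a strictly feasible pair with*

$$\langle s,x\rangle\le\epsilon\,\langle s_0,x_0\rangle\tag{7.3}$$

*after at most*

$$C(d)\Big(\ln\ln\tfrac1\epsilon\Big)^2\ \text{ Newton steps}\qquad\text{and}\qquad C(d)\Big(\ln\ln\tfrac1\epsilon\Big)^3\ \text{ operations}.$$

*Both counts are also bounded by a fixed polynomial in $d$ and $\ln\frac1\epsilon$.*

**Proof:**
By Lemma 10, the points $s$ and $x$ are strictly feasible, with $\langle s,x_0\rangle\le f_D+2\delta$ and $\langle s_0,x\rangle\le f_P+2\delta$. Therefore

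$$\langle s,x\rangle\stackrel{(2.7)}{\le}f_P+f_D-\Gamma+4\delta=\epsilon\stackrel{(2.4)}{\le}\epsilon\,\Gamma.$$

This is (7.3), which is invariant under the scaling of $c$.

Since $\Gamma\le10d$, we have $M=O(\ln\frac d\epsilon)$ and $T=O(d\ln\ln\frac d\epsilon)$. The method solves $2T$ relaxations, and the cost of each is given by Lemma 7.

It remains to count the work on the weights, which must not be stored one by one. By Lemma 8, each round doubles $w_{ij}$ on one interval of indices $j$. So $j\mapsto w_{ij}$ is piecewise constant with at most $2T+1$ pieces, and we store only these pieces. An index in Step 1 of (7.1) is found by scanning the pieces and bisecting inside one of them. Thus Steps 1 and 3 take $O(d^2(T+\ln M))$ operations per round. Summing over the rounds, we obtain all the stated bounds. □

**Corollary 1** *Under the assumptions of Theorem 4, a strictly feasible pair satisfying (7.3) can be computed in*

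$$\min\Big\{O\big(\sqrt\nu\ln\tfrac1\epsilon\big),\ \ 2C(d)\big(\ln\ln\tfrac1\epsilon\big)^2\Big\}$$

*Newton steps, where the constant in the first term is absolute.*

**Proof:**
By Theorem 1, the short-step method followed by lifting achieves (7.3) as soon as $t\ge2t_0/\epsilon$. Alternate its Newton steps with those of (7.2), and stop when either method finishes. □

**Remark 1** *The constant $C(d)$ is not explicit, because the numbers $J$ and $D$ in Lemma 5 come from (D2) and (D3). The method itself never uses them. Its Newton steps are taken for the barriers (6.2), which involve no additional variables. We make no claim about rounding errors or bit complexity, and we do not know whether the square in Theorem 4 can be removed.*

## 8 Straight-line predictors

We finish by checking that Theorem 4 could not have been obtained by a sharper analysis of the method in [12].

Fix $\alpha\in(0,1)$ and take $K=Q_\alpha\times R_+$, with variables $(a,b,z,w)$. Minimize $a$ subject to $b=1$ and $w=z$. With the barrier of [12] and the variable $y=z/a^\alpha\in(0,1)$, we have

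$$f_t=ta-\ln(a^{2\alpha}-z^2)-\ln a-\ln z=\big[ta-(1+3\alpha)\ln a\big]-\ln\big(y(1-y^2)\big).$$

This function attains its minimum for every $t>0$, so the problem has a strictly feasible primal-dual pair.

**Lemma 11** *Apply method (5.6) of [12] to this problem, with fixed parameters, taking the smallest positive root in the equation for its predictor step. Then it needs $\Omega(\ln\frac1\epsilon)$ iterations to achieve (7.3) as $\epsilon\to0$.*

**Proof:**
Along each predictor segment, the functional proximity measure of [12] is bounded by a constant; see (3.8) and (5.1) there. By Lemma 2 of [12], the same constant bounds $f_t-\min f_t$ along the segment, where $t=\nu/\langle s,x\rangle$. In view of the formula for $f_t$, there is a fixed $\mu\in(0,1)$ such that

$$\mu\le ta\le1/\mu,\qquad y\ge\mu$$

on every predictor segment.

Let a segment go from $(a_0,z_0)$ to $(a_1,z_1)$, with $a_1=\rho a_0$ and $\rho<1$. Consider its point that has weight $\rho^\alpha$ on the first endpoint. There $a\ge\rho^\alpha a_0$ and $z\le2\rho^\alpha a_0^\alpha$. Hence

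$$\mu\le y\le2\rho^{\alpha(1-\alpha)},$$

and $\rho$ is bounded below by a positive constant. So each predictor step multiplies $t$ by a bounded factor.

The corrector keeps $t$ fixed, and by Theorem 1 the lifting changes it by a bounded factor. Thus the gap decreases at most linearly. □
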